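# Exact Stiffness and Recoil Limits of Passive Plug-Pulling with an Aerial Manipulator

Claude

*Autonomous unpublished manuscript*

**Abstract**—An aerial manipulator that pulls a plug knows neither the impedance of the contact nor the moment at which it will break. This paper determines how stiff the vehicle can be if one controller must stay passive at every load. For an underactuated multirotor with an arbitrary rigid arm, holding a wire or a rigid grip, we give a necessary and sufficient condition for a nonlinear spring to be rendered with strict passivity near a compact family of loaded equilibria. Necessity holds for all smooth dynamic controllers without direct force feedthrough, and one static feedback achieves sufficiency. For a locked arm that points toward the socket and holds a wire below the center of mass, the infimum of the horizontal distance between the loaded and unloaded equilibria is $\ell\sin\theta$. Here $\theta$ is the tilt at breakaway and $\ell$ is the length of an equivalent pendulum. Finally, under a kinematic condition on the wire attachment, an explicit soft controller extracts every passive plug within prescribed bounds, through impacts and without detecting the release. Actuator limits and rotor dynamics are not modeled.

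## I. INTRODUCTION

Aerial manipulators are increasingly asked to exert force on their surroundings. Pulling a plug is a demanding example, because the force builds up slowly and then vanishes without warning. Byun et al. [1] divided this task into wire-pulling, stabilizing and free-flight modes, and designed a disturbance observer (DOB) for each. Their analysis covers one separation, and in their experiment the switch at separation was commanded by hand.

A real plug may slip, stick again, and snap the wire taut several times. The usual way to cover all such events at once is to make the robot passive at its gripper. A fully actuated robot can do so while imitating any spring. A multirotor must tilt before it can pull sideways, and tilting moves the gripper. This raises two questions. How stiffly can a multirotor hold a plug without losing passivity? How far must it spring back when the plug comes out?

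### A. Related Works

Later work on extraction has reduced the overshoot by a hybrid controller [2] or by detecting the release during teleoperation [3]. The switched adaptive design in [4] gives ultimate boundedness under an average dwell time, with impulsive jumps neglected.

Contact stability of particular flight controllers was studied in [5], [6]. Passivity has been obtained by energy shaping with a measured or estimated wrench [7], by a time-domain passivity observer [8], and by canceling the measured wrench with a torque-controlled arm [9]. These works do not bound what other controllers could achieve. Exact tracking with a rigid tool has unstable internal dynamics when the tool is below the center of mass [10], and this unstable zero is the source of our limit. Passive stiffness limits are known for series elastic actuators under specific control architectures [11].

Our tools are classical: coupled stability [12], positive real interpolation [13], [14], passivation of a non-collocated port by state feedback [15], and the separation argument of [16]. The use of the center of oscillation in flight control goes back to [17], and kinetic energy shaping for such vehicles appears in [18].

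### B. Contributions

1. Theorem 1 characterizes the nonlinear springs that can be rendered with strict passivity near a compact family of loaded equilibria. It covers any rigid arm and all smooth controllers without direct force feedthrough.
2. Theorem 2 gives the exact least recoil, measured between equilibria, for a locked arm that points toward the socket and holds a wire below the center of mass. For a wire on the axis of a symmetric vehicle, the limit is approached by a controller that is passive at all amplitudes, if the thrust may change sign.
3. Theorems 3 and 4 treat a wire held in a regular posture (Definition 2). One soft controller, which uses no inertia tensor, is passive up to any prescribed horizontal load and completes the extraction without switching.

### C. Outline

Section II sets up the problem. Section III derives the stiffness limit, and Section IV the recoil limit. Section V analyzes the entire operation, and Section VI discusses the results and what remains open.

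## II. PROBLEM SETUP

### A. Preliminary: Positive Real Matrices

A real rational matrix $Z$ is *positive real* (PR) if $Z(s)+Z(s)^*\succeq0$ wherever it is defined in $\mathrm{Re}\,s>0$. We use the following facts.

- **(F1)** A PR matrix has no pole in $\mathrm{Re}\,s>0$. Its poles at $0$ and $\infty$ are simple, with symmetric positive semidefinite residues, and subtracting them leaves a PR matrix [13].
- **(F2)** If $Z$ is PR and $\mathrm{Re}\,s_i>0$, then for any vectors $w_i$ the Pick matrix with entries $w_i^*(Z(s_i)+Z(s_j)^*)w_j/(s_i+\bar s_j)$ is positive semidefinite [14].
- **(F3)** A stable linear system remains stable with every passive linear environment only if its admittance is PR [12].
- **(F4)** (Finsler's lemma) If a quadratic form is negative definite on the kernel of a linear map $L$, subtracting $k|L\cdot|^2$ makes it negative definite for large $k$. One $k$ serves a compact continuous family.

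### B. Notations

Let $m$ be the total mass and $x$ the center of mass. The *posture* $r$ collects local coordinates for the attitude and the joint angles $\gamma$. The thrust direction is the unit vector $b(r)$, and the gripper is at $y=x+\rho(r)$.

Write $r=(\chi,\nu)$ with $\nu\in\mathbb R^d$. For a rigid grip, $\chi$ is the orientation of the gripper. For a wire or a spherical joint, $\chi$ is absent. The *pose* is $\xi=(y,\chi)$, and the *load* $F=(f,\mu)$ is the force conjugate to it. With $q=(x,r)$, the kinetic energy is $\frac m2|\dot x|^2+\frac12\dot r^\top M(r)\dot r$, and

$$m\ddot x=Tb-mge_3+f,\qquad M\ddot r+C(r,\dot r)\dot r=u+(\partial_r\rho)^\top f+(\mu,0).\tag{1}$$

Each joint is either torque-controlled, or locked and omitted from $r$. Thus the thrust $T$ and the generalized force $u$ are free inputs. A *controller* is any smooth system

$$\dot x_c=\phi(x_c,q,\dot q,F),\qquad (T,u)=\psi(x_c,q,\dot q).\tag{2}$$

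This class includes DOBs and filtered force measurements. It excludes an algebraic path from $F$ to the inputs.

Let $\mathcal M$ be the inertia matrix in the coordinates $(\xi,\nu)$, and let $J=\partial_\nu\rho$. Then $\mathcal M_{yy}=mI$ and $\mathcal M_{\nu y}=-mJ^\top$. The block $M_w=\mathcal M_{\nu\nu}$ is the inertia with the gripper held fixed; for a wire, it is the inertia of the wire-pulling mode in [1]. The inertia felt at the gripper is $\Lambda=\mathcal M_{\xi\xi}-\mathcal M_{\xi\nu}M_w^{-1}\mathcal M_{\nu\xi}$, so

$$\Lambda_{yy}=mI-m^2JM_w^{-1}J^\top.\tag{3}$$

Finally, let $P=I-bb^\top$ project onto the rotor plane $\mathcal H=b^\perp$. At an equilibrium with thrust $T>0$, define two maps from $\mathbb R^d$ to $\mathcal H$:

$$A=-mPJ,\qquad B=T\,\partial_\nu b .$$

### C. Scenario

The vehicle pulls in the direction $-e_1$, so the plug exerts a force along $+e_1$. The plug comes out at an unknown force $F_{TH}$, and it may stick or slip at any smaller force. The controller is not told which of these is happening.

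## III. STIFFNESS LIMIT

### A. Preliminary Definitions and Main Theorem

**Definition 1 (spring).** A *spring* on a compact set $\mathcal X$ of poses consists of smooth functions $U(\xi)$, $\nu_*(\xi)$ and $T_*(\xi)>0$, defined near $\mathcal X$, such that $K=\nabla^2U\succ0$ and

$$T_*\,b(\chi,\nu_*)=mge_3-\nabla_yU.\tag{4}$$

Thus $\nu_*$ is a posture that balances the load $\nabla U$. We write $\delta=\nu-\nu_*(\xi)$ and $\zeta=(\delta,\dot q)$. Differentiating (4) gives

$$B\,\partial_y\nu_*=-PK_{yy},\tag{5}$$

so $B$ maps onto $\mathcal H$.

**Definition 2 (regular posture).** A posture is *regular* if $\alpha A+\beta B$ maps onto $\mathcal H$ for all $\alpha,\beta\ge0$ that are not both zero.

At a regular posture, let $\mathcal W$ be the largest subspace of $\mathcal H$ with $B^\top\mathcal W\subset A^\top\mathcal W$. The equation $B^\top w=A^\top\Theta w$ defines an operator $\Theta$ on $\mathcal W$. By regularity, $\Theta$ has no eigenvalue in $(-\infty,0]$. It therefore has a unique real square root $\Sigma$ with spectrum in the open right half-plane.

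**Definition 3 (rendering).** A controller *renders* the spring at $\xi$ if, under the constant load $\nabla U(\xi)$, the closed loop has an equilibrium at $(\xi,\nu_*(\xi))$ with the following properties. Its linearization is exponentially stable. Its admittance $Y$, from $F$ to $\dot\xi$, satisfies $Y(s)=sK^{-1}+O(s^2)$ near $s=0$. For some $c>0$,

$$Y+Y^*\succeq2c\,Y^*Y\qquad(\mathrm{Re}\,s\ge0).\tag{6}$$

**Theorem 1.** *For a spring on $\mathcal X$, the following are equivalent.*

*(i) At each $\xi\in\mathcal X$, some controller (2), which may depend on $\xi$, renders the spring.*

*(ii) At each $\xi\in\mathcal X$, the posture $(\chi,\nu_*(\xi))$ is regular and*

$$w^\top K_{yy}w<(A^\top\Sigma w)^\top M_w^{-1}(A^\top\Sigma w)\qquad\text{for all }0\ne w\in\mathcal W.\tag{7}$$

*(iii) There are one smooth static feedback, a smooth function $S$ and a constant $c>0$ with the following properties near $\{\xi\in\mathcal X,\ \zeta=0\}$. Each state with $\zeta=0$ is an equilibrium under the load $\nabla U(\xi)$, and for every $F$,*

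$$c|\zeta|^2\le S-U\le|\zeta|^2/c,\qquad \dot S\le F^\top\dot\xi-c|\zeta|^2.\tag{8}$$

The proof occupies Sections III-B and III-C.

**Remark 1 (wire).** Let $h=-b^\top\rho$ be the depth of the gripper below the center of mass. Let $\mathcal W_0\subset\mathcal H$ be the subspace orthogonal to $b\times\rho$ and to the columns of $\partial_\gamma\rho$. It consists of the directions in which neither yaw nor the joints can move the gripper. In the basis of angular velocity and joint rates, for $w\in\mathcal H$,

$$A^\top w=\big(mh\,b\times w-m(w^\top(b\times\rho))b,\ -m(\partial_\gamma\rho)^\top w\big),\qquad B^\top w=(T\,b\times w,\ 0).$$

Hence the posture is regular exactly when $h>0$ or $\mathcal W_0=\{0\}$. In that case $\mathcal W=\mathcal W_0$, and $\Sigma^2=T/(mh)$ on $\mathcal W_0$.

### B. Necessity

**Lemma 1.** *Let a controller (2) have an equilibrium with $T>0$ whose linearization is exponentially stable and satisfies (6) with some $c\ge0$. Then:*

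*(a) $Y(s)=sK^{-1}+O(s^2)$ for a symmetric $K\succ0$.*

*(b) If $c>0$ and $B$ is onto, the posture is regular.*

*(c) If the posture is regular, (7) holds with $\le$, and with $<$ when $c>0$.*

*Proof.* (a) There is no feedthrough, so $Y(s)=\Lambda^{-1}/s+O(s^{-2})$ at infinity. Hence $Z=Y^{-1}$ exists, and (6) says that $Z-cI$ is PR. By (F1),

$$Z(s)=K/s+\Lambda s+cI+Z_1(s),\tag{9}$$

where $K\succeq0$ is symmetric and $Z_1$ is PR and has no pole at $0$. Also $Y(s)=s\,\mathcal C(s)$, where $\mathcal C$ is the stable transfer matrix from $F$ to $\xi$. Letting $s\to0$ in $YZ=I$ gives $\mathcal C(0)K=I$.

(b) Linearize the first equation of (1) and project it onto $\mathcal H$. The deviations satisfy

$$Pf=ms^2Py+(s^2A-B)\nu+(s^2A'-B')\chi\tag{10}$$

for some real matrices $A',B'$. No input appears in (10). Setting $\chi=0$ gives

$$PZ_{yy}(s)=msP+(s^2A-B)\,\mathcal N(s).\tag{11}$$

Here $\mathcal N$ is the stable transfer matrix from $F$ to $\nu$, multiplied by the $y$-columns of $Z$. It is analytic in $\mathrm{Re}\,s>0$ and is $O(1/s)$ at infinity.

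Suppose $A^\top w=0$ with $0\neq w\in\mathcal H$. By (11), $\mathrm{Re}\,w^\top Z_{yy}(i\omega)w\to0$ as $\omega\to\infty$. This is impossible, because $Z-cI$ is PR and $c>0$.

Suppose instead that $(\omega^2A+B)^\top w=0$ with $\omega>0$. At $s=i\omega$, (10) gives $w^\top f=a^\top\xi$ for a real vector $a$. Thus $a^\top Y(i\omega)=i\omega(w,0)^\top\neq0$, and $a^\top(Y+Y^*)a=0$. By (6), this forces $Ya=0$ and $(Y+Y^*)a=0$. Hence $Y^*a=0$, a contradiction.

(c) Let a subscript $\mathcal W$ denote the compression of a $yy$-block to $\mathcal W$. By (11) and the definition of $\Sigma$,

$$Z_{\mathcal W}(s)=msI+(sI-\Sigma^\top)\,\mathcal N_1(s),$$

with $\mathcal N_1$ analytic in $\mathrm{Re}\,s>0$. Define

$$\hat Z=\frac1{2\pi i}\oint(sI-\Sigma^\top)^{-1}Z_{1,\mathcal W}(s)\,ds,$$

where the contour surrounds the spectrum of $\Sigma$ in the right half-plane. By (9),

$$\hat Z=\Sigma^\top(mI-\Lambda_{\mathcal W})-\Sigma^{-\top}K_{\mathcal W}-cI.$$

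Let $\Pi$ solve $\Sigma^\top\Pi+\Pi\Sigma=\hat Z+\hat Z^\top$. If $\Sigma$ is diagonalizable, then $\Pi$ in an eigenbasis is a Pick matrix of $Z_{1,\mathcal W}$, so $\Pi\succeq0$ by (F2). For fixed $Z_1$, the contour integral and $\Pi$ depend continuously on $\Sigma$, so $\Pi\succeq0$ in general. Solving the Lyapunov equation gives

$$\Pi=mI-\Lambda_{\mathcal W}-\Sigma^{-\top}K_{\mathcal W}\Sigma^{-1}-2c\int_0^\infty e^{-\Sigma^\top t}e^{-\Sigma t}\,dt.$$

Evaluating $\Pi$ on $\Sigma w$ and using (3) proves (c). $\blacksquare$

Lemma 1 and (5) show that (i) implies (ii).

### C. Controller Design

**Lemma 2.** *At a regular posture, let $K$ be symmetric on $\mathcal H$ and satisfy (7) in place of $K_{yy}$. Let $G_0:\mathcal H\to\mathbb R^d$ satisfy $BG_0=-K$, and put $G=-M_w^{-1}A^\top-G_0$. Then there is a symmetric $X\succ0$ of size $2d$ such that*

$$\mathcal Q_X(\eta,v)=\begin{bmatrix}B^\top v\\ \eta\end{bmatrix}^\top X\begin{bmatrix}\eta\\ A^\top v\end{bmatrix}+\eta^\top Gv\tag{12}$$

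*is negative definite on $\mathbb R^d\times\mathcal H$.*

*Proof.* Suppose not. Separate the convex set $\{\mathcal Q_X:X\succ0\}$ from the open cone of negative definite forms. This gives a nonzero positive semidefinite matrix that pairs nonnegatively with every $\mathcal Q_X$. Factor it as $NN^\top$, where $N=[N_1;N_2]$ is injective. With $V_1=[B^\top N_2;N_1]$ and $V_2=[N_1;A^\top N_2]$, we have

$$\mathrm{tr}(V_1^\top XV_2)+\mathrm{tr}(N_1^\top GN_2)\ge0\qquad\text{for all }X\succ0.$$

Scaling $X$ up and down yields

$$V_1V_2^\top+V_2V_1^\top\succeq0,\qquad \mathrm{tr}(N_1^\top GN_2)\ge0.\tag{13}$$

The matrix $V_2$ is injective because $A^\top$ is. If $V_2^\top a=0$, the first form in (13) vanishes at $a$. Then $V_2V_1^\top a=0$, and so $V_1^\top a=0$. It follows that $V_1=V_2\Phi$ for a matrix $\Phi$ with $\Phi+\Phi^\top\succeq0$. In components,

$$N_1=A^\top N_2\Phi,\qquad B^\top N_2=N_1\Phi=A^\top N_2\Phi^2.$$

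Thus the range of $N_2$ lies in $\mathcal W$, and $\Sigma^2N_2=N_2\Phi^2$.

An eigenvector of $\Phi$ cannot lie in $\ker N_2$, since it would then lie in $\ker N$. So the square of each eigenvalue of $\Phi$ is an eigenvalue of $\Sigma^2$. Hence $\Phi$ has no imaginary eigenvalue, and its spectrum lies in the open right half-plane. The matrix $D=\Sigma N_2-N_2\Phi$ solves $\Sigma D+D\Phi=0$, so $D=0$. In particular $\ker N_2\subset\ker N_1$, and $N_2$ is injective.

Using $N_1=A^\top N_2\Phi=B^\top N_2\Phi^{-1}$ in the two terms of $G$, we obtain

$$\mathrm{tr}(N_1^\top GN_2)=-\tfrac12\mathrm{tr}\big((\Phi+\Phi^\top)\Pi_0\big),$$

$$\Pi_0=N_2^\top AM_w^{-1}A^\top N_2-\Phi^{-\top}N_2^\top KN_2\Phi^{-1}.$$

Condition (7), applied to vectors $w$ in the range of $N_2\Phi^{-1}$, gives $\Pi_0\succ0$. The matrix $\Phi+\Phi^\top$ is positive semidefinite with positive trace. So $\mathrm{tr}(N_1^\top GN_2)<0$, which contradicts (13). $\blacksquare$

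*Proof that (ii) implies (iii).* By (5), Lemma 2 applies at each $\xi\in\mathcal X$ with $G_0=\partial_y\nu_*|_{\mathcal H}$. Its conclusion is open in $\xi$ and convex in $X$. A partition of unity therefore gives a smooth choice $X(\xi)$. Define

$$\varpi=\dot\nu+M_w^{-1}\mathcal M_{\nu\xi}\dot\xi,\qquad \begin{bmatrix}\eta_1\\ \eta_2\end{bmatrix}=X^{-1}\begin{bmatrix}\delta\\ \varpi\end{bmatrix},\qquad \sigma=M_w^{-1}(\eta_2-\mathcal M_{\nu\xi}\dot\xi),$$

$$S=U(\xi)+\tfrac12\dot\xi^\top\Lambda\dot\xi+\tfrac12(\delta^\top\eta_1+\varpi^\top\eta_2).$$

The first part of (8) is immediate.

The gradient of $S$ with respect to $(\dot\xi,\dot\nu)$ equals $\mathcal M\,(\dot\xi,\sigma)$. In the coordinates $(y,r)$, the inputs exert the generalized force $(Tb,u')$, where $u'=u-T(\partial_r\rho)^\top b$ is free. The load and the inputs therefore enter $\dot S$ only through

$$F^\top\dot\xi+T\,b^\top\dot y+u'^\top(\dot\chi,\sigma).$$

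Let $u'_*(\xi)$ be the input that balances the load $\nabla U$ at $\zeta=0$, and choose

$$T=T_*(\xi)-k\,b^\top\dot y,\qquad u'=u'_*(\xi)-k\,(\dot\chi,\sigma).\tag{14}$$

Then

$$\mathcal R:=\dot S-F^\top\dot\xi=\mathcal R_0-k\,|(b^\top\dot y,\dot\chi,\sigma)|^2,$$

where $\mathcal R_0$ is a function of the state that does not depend on $k$ or $F$.

Taking $F=\nabla U(\xi)$ and $k=0$ shows that $\mathcal R_0$ is the derivative of $S-U$ along a vector field. Both this field and the differential of $S-U$ vanish on $\{\zeta=0\}$. So $\mathcal R_0$ vanishes to second order there. By (F4) and compactness, it suffices to show that its quadratic part in $\zeta$ is negative definite on the subspace

$$\dot\xi=(v,0),\quad v\in\mathcal H,\qquad \eta_2=A^\top v.$$

We compute this part from the linearization at a point with $\zeta=0$, and let $\xi$ and $f$ denote deviations. The linear momentum is $m\dot x=(\Lambda\dot\xi)_y-mJ\varpi$. On the subspace, this gives

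$$\dot\xi^\top\Lambda\ddot\xi+\eta_2^\top\dot\varpi=m\,v^\top\ddot x.$$

By (1) and (4), $v^\top(m\ddot x+(K\xi)_y-f)=v^\top B\delta$. Also $\dot\delta=\varpi+Gv$. The quadratic part is therefore

$$v^\top B\delta+\eta_1^\top(\varpi+Gv)=\mathcal Q_X(\eta_1,v),$$

which is negative definite. $\blacksquare$

*Proof that (iii) implies (i).* Fix $\xi_0\in\mathcal X$. The function $S-U(\xi_0)-\nabla U(\xi_0)^\top(\xi-\xi_0)$ has a positive definite quadratic part. By (8), this part is a storage function for the linearization, with dissipation $c|\zeta|^2$. On a motion of the linearization with $\zeta\equiv0$, the deviations satisfy $F=K\xi$. LaSalle's principle then gives exponential stability, and the static compliance is $K^{-1}$. Since $|\dot\xi|$ is bounded by a multiple of $|\zeta|$, (6) follows. This completes the proof of Theorem 1. $\blacksquare$

## IV. RECOIL LIMIT

**Assumption 1.** The arm is locked and holds a wire at the body-frame offset $(a,0,-h)$ from the center of mass, with $h>0$. The pitch axis is a principal axis, with moment $I_\theta$.

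Define

$$\ell=\frac{I_\theta+m(a^2+h^2)}{mh},\qquad \tan\theta=\frac{F_{TH}}{mg}.$$

**Definition 4 (recoil).** A controller (2) is *admissible* if it has a smooth branch of upright equilibria under the loads $\varphi e_1$, $0\le\varphi\le F_{TH}$, with zero roll and yaw. Each equilibrium must have an exponentially stable linearization and a PR admittance. The *recoil* of the controller is

$$\Delta=e_1^\top\big(y|_{\varphi=F_{TH}}-y|_{\varphi=0}\big).$$

By (F3), the PR requirement is necessary for stability with every passive environment at each of these loads. If the vehicle settles at the unloaded equilibrium after release, $\Delta$ is the net horizontal travel of the gripper.

**Theorem 2.** *Let Assumption 1 hold, and let $\Delta'>\ell\sin\theta$ be arbitrary.*

*(a) Every admissible controller has $\Delta\ge\ell\sin\theta$.*

*(b) Some admissible static feedback has $\Delta\le\Delta'$.*

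*(c) Suppose also that $a=0$, that the inertia tensor is symmetric about the thrust axis, and that the yaw rate is held at zero. If the thrust may take either sign, some static feedback is passive at all states and has the following property. Released from its equilibrium under any load $\varphi e_1$ with $0\le\varphi\le F_{TH}$, the vehicle converges to hover after a net horizontal travel of at most $\Delta'$.*

*Proof.* (a) At the load $\varphi=mg\tan\alpha$, the thrust is $T=mg/\cos\alpha$. The forward body axis $w$ satisfies $e_1^\top w=\cos\alpha$. By Remark 1, $w\in\mathcal W$, $A^\top w=mh\,e_2$ and $\Sigma^2=T/(mh)$. The pitch moment about the gripper is $I_\theta+m(a^2+h^2)$, so the right side of (7) equals $T/\ell$.

Lemma 1 gives $w^\top Kw\le T/\ell$. By the Cauchy–Schwarz inequality,

$$\frac{d}{d\varphi}\,e_1^\top y=e_1^\top K^{-1}e_1\ge\frac{(e_1^\top w)^2}{w^\top Kw}\ge\frac{\ell\cos^3\alpha}{mg}.$$

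Since $d\varphi=mg\,d\alpha/\cos^2\alpha$, integration gives $\Delta\ge\ell\sin\theta$.

(b) On $\{\lambda\in\mathbb R^3:\lambda_3<mg\}$, let

$$U^*(\lambda)=\ell\,|mge_3-\lambda|+\tfrac\epsilon2|\lambda|^2+\tfrac\beta2\lambda_2^2 ,\qquad \epsilon,\beta>0.$$

Let $U$ be its Legendre transform, so that $y=\nabla U^*(\lambda)$ and $\lambda=\nabla U(y)$. Let $\nu_*$ be the attitude with zero yaw that satisfies (4). Let $\mathcal X$ be the image of the segment $[0,F_{TH}]e_1$ under $\nabla U^*$.

On $\mathcal X$, the matrix $K=(\nabla^2U^*)^{-1}$ is diagonal in the basis $(w,e_2,b)$, with

$$w^\top Kw=(\ell/T+\epsilon)^{-1}<T/\ell,\qquad e_2^\top Ke_2<1/\beta.$$

If $a\ne0$, then $\mathcal W=\mathbb Rw$ and (7) holds. If $a=0$, then $\mathcal W=\mathcal H$, both sides of (7) are diagonal in this basis, and (7) holds for large $\beta$. Theorem 1 supplies the feedback. Its recoil is $\ell\sin\theta+\epsilon F_{TH}$, which is at most $\Delta'$ for small $\epsilon$.

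(c) We work modulo yaw, with configuration $(x,b)$. Let $\tau$ be the body moment. Then $y=x-hb$ and $I_\theta P\ddot b=\tau\times b-hPf$. The center of oscillation $z=y+\ell b$ satisfies

$$P\ddot z=\frac{\tau\times b}{mh}-gPe_3=:a_z,$$

so $a_z\in\mathcal H$ is a free input that does not involve $f$.

Choose $L>\ell$, $k>0$ and $k_d>0$. Put $o=y+Lb$, $\beta=mh/(L-\ell)$ and $\lambda=k(o-o_d)$, where $o_d$ is a set point. With $E_k$ the kinetic energy, define

$$S=E_k+\tfrac\beta2|P\dot z|^2+mgL(1-b_3)+\tfrac k2|o-o_d|^2 .$$

Direct differentiation gives

$$\dot E_k=f^\top\dot y-mg\dot y_3+T\,b^\top\dot o+mh\,a_z^\top\dot b,$$

$$\tfrac{d}{dt}\tfrac12|P\dot z|^2=a_z^\top\dot z-(b^\top\dot o)(\dot b^\top\dot z).$$

Define $T$ and $a_z$ by

$$(T-\beta\,\dot b^\top\dot z)\,b+\beta a_z=mge_3-\lambda-k_d\dot o.\tag{15}$$

Since $\beta\dot z+mh\dot b=\beta\dot o$, we obtain $\dot S=f^\top\dot y-k_d|\dot o|^2$ at every state.

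At an equilibrium, $\lambda=f$ and $y=o_d+f/k-Lb$. The horizontal distance from the loaded to the unloaded equilibrium is thus at most $L\sin\theta+F_{TH}/k$. Take $L$ close to $\ell$ and $k$ large, so that this is at most $\Delta'$ and

$$mgL(1-\cos\theta)+F_{TH}^2/(2k)<mgL.$$

After release, the state then stays in a compact set on which $b_3>0$.

Consider a motion in this set with $f=0$ and $\dot o\equiv0$, so that $\lambda$ is constant. Equation (1) gives

$$P\ddot b=\frac{gPe_3}{L-h},\qquad T=mgb_3+m(L-h)|\dot b|^2>0.$$

The projection of (15) onto $\mathcal H$ now shows that the constant vector $\lambda-\frac{mgL}{L-h}e_3$ is parallel to $b$. If this vector were zero, (15) would give $T=-mh|\dot b|^2-\frac{mgh}{L-h}b_3<0$. So $b$ is constant, whence $b=e_3$ and $\lambda=0$. LaSalle's principle proves convergence. $\blacksquare$

## V. STABILITY AND ROBUSTNESS ANALYSIS FOR THE ENTIRE OPERATION

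The inequality (8) holds near the loaded equilibria, and a breakaway can carry the state far from them. This section obtains passivity on a set large enough to contain the whole task, at the price of a soft spring.

**Assumption 2.** The gripper holds a wire, and the hovering posture is regular. By Remark 1, it suffices that the gripper be below the center of mass.

### A. Controller Design

Fix any $\bar F>0$, and let

$$K_0=\mathrm{diag}\big(\bar F^2,\bar F^2,(mg/2)^2\big),\qquad \mathcal L=\{\lambda:\lambda^\top K_0^{-1}\lambda\le1\}.$$

For $\lambda\in\mathcal L$, put $T_*=|mge_3-\lambda|$ and $b_*=(mge_3-\lambda)/T_*$. Obtain $\nu_*(\lambda)$ from the hovering posture by changing roll and pitch so that $b=b_*$. These postures are regular by Remark 1.

With a set point $y_d$ and the momentum $p=m\dot x$, the controller is

$$\begin{gathered}\lambda=\epsilon\kappa K_0(y-y_d),\qquad \delta=\nu-\nu_*(\lambda),\\ \vartheta=\delta-\epsilon\,\Gamma^\top J^\top p,\qquad \sigma=\dot\nu+\Gamma\vartheta,\\ T=T_*(\lambda)-\epsilon k_T\,b^\top\dot y,\qquad u=-J^\top\lambda-k\sigma.\end{gathered}\tag{16}$$

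This is a cascade of position, posture and rate loops. The posture gain $\Gamma(\lambda)$ also appears, transposed, in the velocity feedback. The inertia matrix $M$ does not appear. For the analysis, define

$$S=U+\frac{|p|^2}{2m}+\frac{|\vartheta|^2}{2\epsilon}+\frac12\sigma^\top\tilde M\sigma,$$

$$U=\frac{\lambda^\top K_0^{-1}\lambda}{2\epsilon\kappa},\qquad \tilde M=(M^{-1}-\epsilon\Gamma\Gamma^\top)^{-1}.$$

For a small $\bar\delta>0$, put $\kappa=4/\bar\delta^2$, $E=1/(2\epsilon\kappa)$ and

$$\Omega=\{\lambda\in\mathcal L,\ |\delta|\le\bar\delta,\ S\le E\}.$$

### B. Passivity at Finite Amplitude

**Theorem 3.** *Under Assumption 2, there are a smooth $\Gamma(\lambda)$ and a constant $k_T$ such that the following holds for each small $\epsilon$ and all sufficiently large $k$. The set $\Omega$ is compact, and its states with $S<E$ are interior to it. On $\Omega$, for fixed $y_d$ and some $c>0$,*

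$$\dot S\le f^\top\dot y-c|\zeta|^2\quad\text{for every }f,\qquad T\ge mg/4.\tag{17}$$

*The same gains serve any family of inertia matrices in which $M$ is bounded in $C^2$ and $M^{-1}$ is bounded.*

*Proof.* **Choice of gains.** Apply Lemma 2 with $K=0$ and $G_0=0$, and let $\Gamma=-X_{21}$. Setting $v=0$ or $\eta=0$ in (12) shows that

$$\Gamma+\Gamma^\top\succ0,\qquad v^\top B\Gamma^\top A^\top v>0\quad(0\ne v\in\mathcal H).$$

These conditions are open and convex, so $\Gamma$ can be chosen smooth on $\mathcal L$.

Evaluate $B$ and $J_*=J$ at $\nu_*(\lambda)$. By (F4), some $k_T$ makes the symmetric part of

$$D=k_Tb_*b_*^\top-mB\Gamma^\top J_*^\top$$

positive definite on $\mathcal L$. The matrix $H=B^\top-\kappa(\partial_\lambda\nu_*)K_0$ does not depend on $\Gamma$ or $k_T$. After multiplying both by a common large factor, we therefore have

$$v^\top Dv+\vartheta^\top\Gamma\vartheta-\vartheta^\top Hv\ge2(|v|^2+|\vartheta|^2)\tag{18}$$

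for all $v\in\mathbb R^3$ and $\vartheta\in\mathbb R^d$.

**Bounds on $\Omega$.** For small $\epsilon$, $\tilde M=M+O(\epsilon)$ is positive definite. On $\Omega$ we have $|\vartheta|\le\bar\delta/2$, while $p$, $\sigma$ and $\dot y$ are $O(\epsilon^{-1/2})$. Hence

$$|\delta|\le\bar\delta/2+O(\sqrt\epsilon)<\bar\delta,\qquad T=T_*+O(\sqrt\epsilon)\ge mg/4.$$

Also, $S<E$ puts $\lambda$ in the interior of $\mathcal L$. This proves the claims about $\Omega$ and $T$.

**The supplied power.** The force $f$ contributes $f$ to $\dot p$, $-\epsilon\Gamma^\top J^\top f$ to $\dot\vartheta$, and $\tilde M^{-1}J^\top f$ to $\dot\sigma$. Its contribution to $\dot S$ is

$$f^\top(\dot x-J\Gamma\vartheta+J\sigma)=f^\top\dot y.$$

So $\mathcal R=\dot S-f^\top\dot y$ is a function of the state alone.

**The case $\sigma=0$.** Put $V=J\Gamma$, $v=\epsilon\dot y$ and $\varrho^2=|v|^2+|\vartheta|^2$. Here $\dot\nu=-\Gamma\vartheta$ and $\dot y=p/m-V\vartheta$. Differentiating $S$ gives

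$$\epsilon\mathcal R=T_*v^\top(b-b_*)-k_T(b^\top v)^2-\vartheta^\top\Gamma\vartheta-\kappa\,\vartheta^\top(\partial_\lambda\nu_*)K_0v-\epsilon p^\top\dot V\vartheta.$$

With constants independent of $\epsilon$, both $v$ and $\epsilon p$ are $O(\sqrt\epsilon)$. Moreover,

$$\delta=\vartheta+mV^\top v+O(\epsilon|\vartheta|)=O(\varrho),\qquad \dot V=O(\varrho),$$

$$V=J_*\Gamma+O(\varrho),\qquad T_*(b-b_*)=B\delta+O(\varrho^2).$$

Substituting these estimates and using (18), for small $\epsilon$,

$$\epsilon\mathcal R=-v^\top Dv-\vartheta^\top\Gamma\vartheta+\vartheta^\top Hv+O(\sqrt\epsilon\,\varrho^2)\le-\varrho^2.$$

Now fix $\epsilon$. Then $\mathcal R\le-c_1(|\delta|^2+|p|^2)$ on $\Omega\cap\{\sigma=0\}$, for some $c_1>0$.

**General $\sigma$.** Use $(\lambda,\delta,p,\sigma)$ as coordinates. We have $\mathcal R=\mathcal R_0-k\,\sigma^\top\tilde MM^{-1}\sigma$, where $\mathcal R_0$ does not depend on $k$ and $\tilde MM^{-1}=I+O(\epsilon)$.

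As in Section III-C, taking $f=\lambda$ shows that $\mathcal R_0$ vanishes to second order on $\{\delta=0,\ p=0,\ \sigma=0\}$. Hence $|\partial_\sigma\mathcal R_0|\le C(|\delta|+|p|+|\sigma|)$ on $\Omega$. Shrinking $\sigma$ to zero keeps a state in $\Omega$, so

$$\mathcal R\le-c_1(|\delta|^2+|p|^2)+C|\sigma|(|\delta|+|p|+|\sigma|)-\tfrac k2|\sigma|^2.$$

For large $k$ this gives (17). The estimates involve $M$ only through $M^{-1}$ and derivatives of order at most two, which proves the last claim. $\blacksquare$

### C. Extraction without Mode Switching

A *motion* has a locally Lipschitz configuration and a right-continuous velocity of locally bounded variation. It satisfies (1) in the sense of measures, with the contact force given by a vector measure $\mathbf f$. This allows impacts, stick-slip and accumulating contact transitions. The result below applies to every such motion, so uniqueness is not needed.

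**Assumption 3.** There are known positive constants $W_0,F_0,I_0,d_0$ such that, for all $t$,

$$\int_{(0,t]}\tfrac12(\dot y^++\dot y^-)^\top d\mathbf f\le W_0,\qquad e_1^\top\mathbf f((0,t])\le F_0t+I_0.$$

Also, $|y-y(0)|\le d_0$ as long as the plug is in the socket.

The first condition is passivity of the plug and wire. The second holds when the surroundings resist with a force of at most $F_0$, and the momentum of the plug and wire changes by at most $I_0$. The third bounds the reach of the wire.

**Theorem 4.** *Under Assumptions 2 and 3, there are a controller (16), a set-point ramp and a time $t_1$, all independent of the plug, such that every motion starting from hover at $y_d(0)$ has the following properties. It remains in $\Omega$, its thrust stays positive, and $\int_0^\infty|\zeta|^2dt<\infty$. The plug leaves the socket by time $t_1$. If the contact force eventually vanishes, the vehicle converges to hover at the final set point.*

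*Proof.* Take $\bar F=3F_0$. The horizontal stiffness is $k_h=\epsilon\kappa\bar F^2$, and $E=9F_0^2/(2k_h)$. Choose $\epsilon$ small enough that also $W_0\le F_0^2/k_h$ and $k_hd_0\le F_0/2$. Use the ramp

$$y_d(t)=y(0)-v_0\min(t,t_r)\,e_1,\qquad v_0t_r=2F_0/k_h.$$

Below, $C$ denotes constants independent of $v_0$ and of the plug.

On $\Omega$, $p$ is bounded and $|Tb-T_*b_*|\le C|\zeta|$. As long as the motion stays in $\Omega$, the first equation of (1) gives

$$\int_0^te_1^\top\lambda\,dt\le F_0t+I_0+C+C\int_0^t|\zeta|\,dt.\tag{19}$$

The function $S$ is a polynomial of degree two in the velocities. The chain rule for functions of bounded variation [19] evaluates its velocity gradient at the mean of the left and right limits. So $\mathbf f$ changes $S$ by exactly the work in Assumption 3.

Since $S-U$ vanishes to second order at $\zeta=0$, the ramp contributes at most $v_0(e_1^\top\lambda+C|\zeta|)$ to $\dot S$. By (17), (19) and $S(0)=0$,

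$$S(t)+c\int_0^t|\zeta|^2\le W_0+\frac{2F_0^2}{k_h}+v_0(I_0+C)+Cv_0\int_0^{\min(t,t_r)}|\zeta|.$$

The last term is at most $\frac c2\int_0^t|\zeta|^2+Cv_0^2t_r$, and $v_0^2t_r=2v_0F_0/k_h$. For small $v_0$ we conclude that

$$S(t)+\frac c2\int_0^t|\zeta|^2\le\frac{4F_0^2}{k_h}<E.\tag{20}$$

This bound also holds just after any impact at a first exit time from $\Omega$. The state is then interior to $\Omega$, and right-continuity excludes an exit. So (19) and (20) hold for all time.

While the plug is in the socket, $e_1^\top\lambda\ge-F_0/2$ before $t_r$ and $e_1^\top\lambda\ge3F_0/2$ after $t_r$. If it is still there at a time $t\geq t_r$, then (19) and (20) give

$$\tfrac12F_0t\le2F_0t_r+I_0+C+C\sqrt t .$$

This bounds $t$ and so defines $t_1$.

Once the ramp has ended and the force has vanished, LaSalle's principle applies on the compact set given by (20). A free motion with $\zeta\equiv0$ has $0=\dot p=-\lambda$, so it is hover at $y_d$. $\blacksquare$

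## VI. DISCUSSION

The proof of Theorem 2 shows that the stiffest passive behavior of a locked arm is that of a pendulum of length $\ell$. Since $\ell\ge2\sqrt{a^2+I_\theta/m}$, no choice of depth brings the recoil below $2|a|\sin\theta$. The best depth is $h=\sqrt{a^2+I_\theta/m}$.

As an illustration, take $m=3$ kg, $I_\theta=0.05$ kg·m², $a=0.3$ m and $h=0.15$ m. Then $\ell\approx0.86$ m, and the forward stiffness at hover cannot exceed about $34$ N/m. At the tilt of $14.4^\circ$ reached in the experiment of [1], the recoil is at least $0.21$ m. A smooth controller with less recoil must fail to be stable or passive at some load.

The limit can be removed by mechanical design. If yaw and the torque-controlled joints can move the gripper in every direction of the rotor plane, then $\mathcal W=\{0\}$ and (7) imposes no restriction.

Several questions are not settled here.

- For $a\ne0$, the near-optimal feedback of Theorem 2(b) is proved passive only near the loaded equilibria, and we make no claim about its transient after release.
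- The controller of Section V covers that transient, but it is soft and needs free space of order $1/\epsilon$.
- Theorem 2 concerns net travel. The least peak excursion may be larger.
- All results use the ideal model (1), without torque limits, rotor dynamics or delay.

## VII. CONCLUSION

This paper characterized the springs that an underactuated aerial manipulator can render with strict passivity near its loaded equilibria, among smooth controllers without direct force feedthrough. For a locked arm that points toward the socket and holds a wire below the center of mass, the characterization gives the exact recoil limit $\ell\sin\theta$. For a wire held in a regular posture, a single soft controller completes the extraction through impacts without detecting the release. Finding the stiffest controller that is passive along the whole release transient of an off-axis gripper is left for future work.
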